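# Pareto Pay for Identical Agents: Optimal Robust Bonuses on Grid-Like Workflows at High Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal team contracts can treat identical agents unequally. We ask what distribution of pay results. We place the pairwise checks of the StructPay model on a network of $n$ identical services, with equal check weights and one independently verified root. Balls of radius $r$ contain $\Theta(r^d)$ services, as in a $d$-dimensional grid. Effort costs $c$, and failure must have probability at most $\delta$ in every $\varepsilon$-coarse correlated equilibrium. Suppose $d\ge2$ and $\delta$ is at most a small constant times $\min\{1,\varepsilon/c\}/\log n$. We prove that in every cheapest contract, the $k$-th largest bonus exceeds the smallest by a factor
$$\Theta\big(\min\{\sqrt n,\ (n/k)^{d/(2d-2)}\}\big).$$
This is a truncated Pareto law with exponent $2-2/d$, and it is Zipf's law in the plane. For all $d\ge1$ and $\delta\le1/4$, we also determine the optimal commitment up to constants for each cut budget. When $\varepsilon\ge c\delta$, cuts save a factor $\Theta(n)$ on a chain but only a constant when $d>2$, where individualized bonuses save $\Theta(n^{1/d})$. Our method also proves the drainage-area law for exact minimizers of the square-root river-network energy on these graphs when $d\ge2$.

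## 1 Introduction

StructPay (Anonymous, 2026) asks how much a principal must promise to a chain of services so that a randomly chosen check passes in every approximate equilibrium. A typical check passes when $a_{i-1}a_i=1$. This product is symmetric in its two participants. The chain has a direction because its root is checked alone, and assurance has only one route along which to spread. The same checks on a grid raise two problems that a chain conceals.

**Problem 1: nobody is upstream.** Neighbors on a grid rely on each other equally, and each service has many routes to the root. The bonuses decide which routes matter. Choosing a contract therefore means choosing a hierarchy, even if no check is changed.

**Problem 2: total cost does not determine individual pay.** Matching bounds on commitment leave the distribution of bonuses open. In the plane, each doubling of pay rank turns out to receive a vanishing share of the budget. It could be badly overpaid without changing the leading cost. A distributional law must use exact optimality.

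We show that an optimal contract organizes the services like a river basin, and that local improvements control this basin at every scale. For identical services on networks with volume growth $r^d$, our contributions are:

- **A law of pay.** For $d\ge2$ and $\delta$ below a small multiple of $\min\{1,\varepsilon/c\}/\log n$, we determine every order statistic of every optimal contract on the uncut network, up to constants (Theorem 2).
- **A reversal of the design levers.** We give matching commitment bounds for $\delta\le1/4$. When $\varepsilon\ge c\delta$, the large saving comes from cuts on a chain and from individualized rewards when $d\ge2$ (Theorem 3 and Corollary 4).
- **A law for river networks.** For $d\ge2$, we obtain the drainage-area distribution of optimal channel networks with square-root energy (Corollary 5).

## 2 Related Work

**Unequal rewards and hierarchy.** Winter (2004) shows that unique implementation can require different rewards for identical agents. Nora & Winter (2024) and Chan (2025) develop divide-and-conquer contracts on networks, and Ichihashi et al. (2026) derive monitoring hierarchies from robustness. Dasaratha et al. (2024) and Claveria-Mayol et al. (2024) relate incentives to network centrality. Lydall (1959) obtains Pareto incomes from an assumed hierarchy with fixed spans of control and pay ratios. Here the hierarchy and its exponent both result from optimization.

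**Robust contracts.** The closest work is StructPay, whose utilities, risk criterion and cuts we use. It proves an exact risk recurrence on chains and a commitment law when $\varepsilon\ge c\delta$. Our attaining equilibrium extends its active-prefix construction. Dütting et al. (2025) study contracts under coarse correlated equilibria, and Feldman et al. (2026) study equal pay. Both measure the principal's utility, whereas we measure commitment at a reliability target.

**River networks and branched transport.** Optimal channel networks minimize the sum of square roots of drainage areas (Rodríguez-Iturbe et al., 1992). Colaiori et al. (1997) compute their exponents under a finite-size scaling ansatz. Balister et al. (2018) determine the minimum energy on lattices up to constants, and the geometric factor in Theorem 3 is the counterpart of their result. Corollary 5 concerns the distribution within each minimizer and needs no ansatz. Santambrogio (2007) and Brancolini & Solimini (2014) study landscape functions and branch regularity for transport exponents above $1-1/d$. Our exponent, $1/2$, is at or below that threshold when $d\ge2$.

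**Borrowed tools.** The operator in Equation (2) is the graph $1$-eikonal operator studied by Calder & Ettehad (2022). Lemma 11 is a discrete relative of the landscape estimates of Santambrogio (2007). Lemma 12 adapts the self-improvement argument of Gehring (1973).

## 3 Problem Setup

Each of $n\ge2$ services chooses effort $a_i\in\{0,1\}$. An auxiliary vertex $o$ has $a_o=1$. A *check* is a pair $\{i,j\}$ of vertices with weight $w_{ij}\ge0$, and the weights sum to one. A service that shares a check with $o$ is a *root*. Success probability and utility are
$$p(a)=\sum_{\{i,j\}}w_{ij}a_ia_j,\qquad u_i(a)=b_ip(a)-c_ia_i, \tag{1}$$
where $b_i\ge0$ and $c_i>0$.

A distribution of effort profiles is an approximate coarse correlated equilibrium (CCE) if no service $i$ gains more than $\varepsilon_i>0$ by switching to a fixed action. The risk $\mathcal R(b)$ is the largest value of $\mathbb E[1-p(a)]$ over these distributions. A contract is *optimal* if it minimizes the commitment $\sum_ib_i$ subject to $\mathcal R(b)\le\delta$.

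**Homogeneous networks.** Let $G$ be a connected simple graph on the services, and let $V_r(x)$ be its ball of radius $r$ about $x$. We say that $G$ has *dimension* $d\ge1$, with constant $\Delta$, if
$$r^d/\Delta\le|V_r(x)|\le\Delta r^d\qquad\text{for all }x\text{ and }1\le r\le\operatorname{diam}G.$$
Examples include paths, square and cubic grids, and tori with equal sides.

Form $G^+$ by joining $o$ to one arbitrary service. Each of the $m$ edges of $G^+$ is a check of weight $1/m$, and all services have $c_i=c$ and $\varepsilon_i=\varepsilon$. Degrees in $G^+$ are at most $\Delta$, and $n\le m\le\Delta n$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\Delta$.

A *cut* replaces a check $\{i,j\}$ by $\{i,o\}$ and keeps its weight. Let $B_s$ be the least bonus commitment using at most $s-1$ cuts. Let $B_s^{\rm com}$ be the same quantity when all bonuses must be equal.

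## 4 How a Contract Creates a Hierarchy

Our starting tool is a risk formula that needs no prescribed order. Put $Q_o=0$ and consider the inequalities
$$b_i\sum_jw_{ij}(Q_i-Q_j)_+\le\varepsilon_i+c_iQ_i,\qquad 0\le Q_i\le1. \tag{2}$$

**Proposition 1 (Risk landscape).** *For any game (1), system (2) has a coordinatewise largest solution $Q$. It is nonincreasing in $b$, and the first inequality is an equality wherever $Q_i<1$. Moreover,*
$$\mathcal R(b)=\sum_{\{i,j\}}w_{ij}\max\{Q_i,Q_j\}. \tag{3}$$

**Why a river appears.** Regard $Q_i$ as the height of service $i$. In the equilibrium that attains (3), a service works only when its lower neighbors work. Now release about one unit of mass at each service and let it flow down to the root. The flow through $i$ measures how much of the network inherits the risk of $i$.

At an optimum with small $\delta$, each bonus is comparable to the square root of this flow, up to a common scale (Proposition 6). Concavity favors merging flows, while distance makes merging costly. The balance between these effects fixes the distribution of pay.

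## 5 The Distribution of Optimal Pay

Define
$$\Phi(M)=\begin{cases}M^{2/d-1},&1\le d<2,\\ \log^2(2M),&d=2,\\ 1,&d>2.\end{cases}$$

**Theorem 2 (Pareto pay).** *For $d\ge2$ and $\Delta$, there is $\delta_0>0$ with the following property. Take an uncut homogeneous network of dimension $d$ and a target*
$$0<\delta\le\frac{\delta_0\min\{1,\varepsilon/c\}}{\log n}. \tag{4}$$
*Let $b_{(1)}\ge\dots\ge b_{(n)}$ be the bonuses of any optimal contract. Then, for every $1\le k\le n$,*
$$b_{(k)}\asymp\frac{n\varepsilon}{\delta}\sqrt{\Phi(n)}\ \min\Big\{\sqrt n,\ \Big(\frac nk\Big)^{\frac d{2d-2}}\Big\}. \tag{5}$$
*In addition, every ball of radius $1\le r\le\operatorname{diam}G$ contains a service whose bonus is $\gtrsim r^{d/2}b_{(n)}$.*

On a square grid, the $k$-th largest bonus is of order $b_{(n)}n/k$ for all $k\ge\sqrt n$. Each doubling of rank in this range receives a share $\Theta(1/\log n)$ of the budget. This holds even on a torus, where the services differ only in their position relative to the root.

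**Where the exponent comes from.** A service paid $t$ times the minimum carries flow of order $t^2$, which is the mass of a ball of radius $r=t^{2/d}$. We prove that flow reaches such a service within $O(r)$ expected steps. Otherwise many comparable streams would run close together, and rewarding one shared route would improve the contract. We then show that little flow returns from highly paid services to poorly paid ones. Together these estimates give $\Theta(r)$ highly paid services per volume $r^d$, a fraction of order $t^{-(2-2/d)}$.

**The commitment law.** Put $\kappa=c/\ln(1+c\delta/\varepsilon)$.

**Theorem 3 (Commitment in every dimension).** *For a homogeneous network of dimension $d\ge1$, all $c,\varepsilon>0$, $0<\delta\le1/4$ and $1\le s\le n$,*
$$B_s\asymp n^2\big[c+\kappa\,\Phi(n/s)\big],\qquad B_s^{\rm com}\asymp n^2\big[c+\kappa\,(n/s)^{1/d}\big].$$

If $\varepsilon\ge c\delta$, then $\kappa\asymp\varepsilon/\delta\ge c$. The case $d=1$ then recovers the order $\varepsilon n^3/(\delta s)$ of StructPay. Theorem 3 also covers the smaller tolerances excluded there. Taking ratios gives the next result.

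**Corollary 4 (The levers exchange roles).** *If $\delta\le\min\{1/4,\varepsilon/c\}$, the savings on a homogeneous network have the following orders.*

| Dimension | From free cuts, $B_1/B_n$ | From individualized bonuses, $B_1^{\rm com}/B_1$ |
|---|---|---|
| $d=1$ | $n$ | $1$ |
| $d=2$ | $\log^2n$ | $\sqrt n/\log^2n$ |
| $d>2$ | $1$ | $n^{1/d}$ |

StructPay's experiments associate large gains from individualized rewards with heterogeneous services. From dimension two onward, the gain is polynomial even for identical services.

**River networks.** For a rooted spanning tree of $G$, let $A_i$ count the descendants of $i$, including $i$.

**Corollary 5 (Drainage-area law).** *Let $G$ have dimension $d\ge2$, and fix a root. There is $\gamma=\gamma(d,\Delta)>0$ such that every spanning tree minimizing $\sum_i\sqrt{A_i}$ satisfies*
$$|\{i:A_i\ge t\}|\asymp n\,t^{-(d-1)/d}\qquad(1\le t\le\gamma n).$$

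## 6 Scope and Outlook

All scaling laws hold up to constants, and we do not prove that the pay distribution has a limit. Theorem 2 concerns exact optimizers with one root and checks involving at most two services. We give no efficient algorithm for finding them. The logarithm in (4) is used only to keep every $Q_i$ small, and we do not know whether it is necessary. The pay law for $1<d<2$ is also left open.

## 7 Conclusion

Symmetric checks leave the order of reliance to the contract. On grid-like networks of dimension at least two, a cheapest highly reliable contract turns identical services into a branching hierarchy. Its Pareto exponent depends only on the dimension.

## Reproducibility Statement

The results are theoretical. The appendices contain all proofs, and none relies on computation.

## AI Use Statement

An AI system produced this manuscript and its proofs. They have not been formally verified.

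## A Formal Statements and Proof Roadmap

We first isolate the properties of an optimum that force the pay law.

A *drainage* on $G^+$ consists of heights $h_i\ge0$, speeds $v_i\ge1$, masses $\mu_i$, and a Markov chain $(X_k)$. We set $h_o=0$ and $v_o=\infty$. The chain moves along edges, never increases $h$, never revisits a vertex, and stops when it reaches $o$. For a set $S$ of services, put
$$M(S)=\sum_x\mu_x\Pr\nolimits_x(\text{the chain visits }S),\qquad F_i=M(\{i\}).$$

For $K\ge1$, the drainage is *$K$-stable* if $1\le\mu_i\le K$ and the following hold.

- **(D1)** A step from service $i$ lowers $h$ by at least $1/(Kv_i)$ in expectation.
- **(D2)** $v_i^2/K\le F_i\le Kv_i^2$.
- **(D3)** Suppose every member of a nonempty set $S$ is joined to a common vertex $y$ by a walk in $G^+$ of at most $\ell$ edges. Let $U$ be a set of services containing the start of every step of these walks. Then, for every $\omega>0$,
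$$M(S)\Big(\min_Sh-h_y-\frac{2\ell}{\omega}\Big)\le K\omega|U|.$$

Condition (D3) says that adding speed $\omega$ along a set of routes cannot gain much more than it costs.

**Proposition 6 (Optimal contracts are stable).** *Under the hypotheses of Theorem 2, there is $b_*\asymp(n\varepsilon/\delta)\sqrt{\Phi(n)}$ such that $v_i=b_i/b_*$ are the speeds of a $K$-stable drainage, with $K=K(d,\Delta)$.*

**Theorem 7 (Counting in stable drainages).** *Let $G$ have dimension $d\ge2$. Every $K$-stable drainage satisfies the following, with constants depending only on $d,\Delta,K$.*

*(a) For $t\ge1$, every service is within distance $O(t^{2/d})$ of a vertex of speed at least $t$.*

*(b) For $t\ge1$, the number of services with $v_i\ge t$ is $O(nt^{2/d-2})$. It is $\Omega(nt^{2/d-2})$ when $t$ is also at most a sufficiently small constant times $\sqrt n$.*

Appendix B proves Proposition 1, and Appendix C proves Theorem 3. Appendix D uses both to prove Proposition 6. Appendix E proves Theorem 7.

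**Proof of Theorem 2.** Total mass is at most $Kn$, so (D2) gives $1\le v_i\le K\sqrt n$. Theorem 7(b) gives $k\lesssim nv_{(k)}^{2/d-2}$. These bounds prove the upper half of (5).

For the lower half, let $t$ be a small constant times $\min\{\sqrt n,(n/k)^{d/(2d-2)}\}$. If $t\le1$, then $v_{(k)}\ge t$ trivially. Otherwise Theorem 7(b) supplies at least $k$ services of speed at least $t$.

For the last assertion, apply Theorem 7(a) with $t$ a small constant times $r^{d/2}$. The case $t\le1$ is again trivial. If the vertex found is $o$, the ball contains the root. All mass passes through the root, so its speed is at least $\sqrt{n/K}\gtrsim r^{d/2}$. ∎

**Proof of Corollary 5.** Let the chain follow the minimizing tree and then step to $o$. Set $\mu_i=1$ and $v_i=\sqrt{A_i}$. Let $h_x$ be the sum of $1/v_i$ along the tree path from $x$. Then (D1) and (D2) hold with $K=1$, and $\sum_i(v_i+h_i)=2\sum_i\sqrt{A_i}$.

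Put $v'=v+\omega\mathbf 1_U$. Let $h'_x$ be the least sum of $1/v'_i$ along a path from $x$ to $o$, and let $A'$ be the areas of a corresponding shortest-path tree. Then
$$\sum_i(v'_i+h'_i)=\sum_i\Big(v'_i+\frac{A'_i}{v'_i}\Big)\ge2\sum_i\sqrt{A'_i}\ge\sum_i(v_i+h_i).$$
Hence $\sum_i(h_i-h'_i)\le\omega|U|$, and every summand is nonnegative. Each of the $M(S)$ vertices whose tree path meets $S$ can divert there to $y$. This gains at least $\min_Sh-h_y-\ell/\omega$, which proves (D3). Apply Theorem 7(b) at speed $\sqrt t$. ∎

## B Exact-Risk Proof

**The largest solution.** The solution set of (2) is compact and contains zero. It is closed under coordinatewise maxima, because raising other coordinates only helps the constraint at $i$. It therefore has a largest element $Q$. The set shrinks as $b$ increases, which gives monotonicity. If $Q_i<1$ and its constraint were slack, we could raise $Q_i$. Thus equality holds there, and in particular $b_i>0$. It also follows that every service has $Q_i>0$.

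**Comparison.** Suppose $\bar Q\in[0,1]^n$, with $\bar Q_o=0$, satisfies equality in (2) wherever $\bar Q_i<1$. Then $Q\le\bar Q$.

To see this, use induction in increasing order of $\bar Q$. For $\bar Q_i<1$, let $\sum'$ run over the vertices $j$ with $\bar Q_j<\bar Q_i$. The equality shows that $b_i\sum'w_{ij}-c_i>0$, and
$$\Big(b_i\sum\nolimits'w_{ij}-c_i\Big)Q_i\le\varepsilon_i+b_i\sum\nolimits'w_{ij}Q_j\le\Big(b_i\sum\nolimits'w_{ij}-c_i\Big)\bar Q_i.$$

**An attaining equilibrium.** Draw one uniform $\zeta\in[0,1]$, and let $i$ work when $\zeta>Q_i$. Check $\{i,j\}$ fails with probability $\max\{Q_i,Q_j\}$. The gain from always working is $b_i\sum_jw_{ij}(Q_i-Q_j)_+-c_iQ_i\le\varepsilon_i$.

If $Q_i=1$, service $i$ never works. Otherwise equality in (2) gives $b_i\sum_{j:Q_j<Q_i}w_{ij}>c_i$. All these lower neighbors work whenever $i$ does, so always shirking is unprofitable. This proves the lower bound in (3).

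**The upper bound.** Order $P=\{i:Q_i<1\}$ by increasing $Q$, breaking ties arbitrarily and placing $o$ first. Write $\prec$ for this order, and put $D_i=\sum_{j\prec i}w_{ij}$. For a service $i\in P$,
$$(D_i-c_i/b_i)Q_i-\sum_{j\prec i}w_{ij}Q_j=\varepsilon_i/b_i. \tag{6}$$
Thus $D_i>c_i/b_i$. Define multipliers backwards along the order by
$$\Lambda_i(D_i-c_i/b_i)=D_i+\sum_{k\in P,\ k\succ i}w_{ik}\Lambda_k. \tag{7}$$
They satisfy $\Lambda_i\ge1$.

In any approximate CCE, write $q_i=\Pr(a_i=0)$ and $x_{ij}=\Pr(a_i=0,a_j=1)$. Always working gains $b_i\sum_jw_{ij}x_{ij}-c_iq_i\le\varepsilon_i$. Keep only the terms with $j\prec i$, and substitute $x_{ij}=q_i-q_j+x_{ji}$. Multiplying by $\Lambda_i/b_i$ and summing over the services in $P$ gives
$$\sum_i\sum_{j\prec i}w_{ij}(q_i+\Lambda_ix_{ji})\le\sum_i\frac{\Lambda_i\varepsilon_i}{b_i}=\sum_iD_iQ_i. \tag{8}$$
The last equality follows from (6) and (7).

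Check $\{i,j\}$ fails with probability $q_i+x_{ji}$. Since $\Lambda_i\ge1$, (8) bounds the total risk of the checks inside $P\cup\{o\}$ by their contribution to (3). Every other check has $\max\{Q_i,Q_j\}=1$. This proves Proposition 1. ∎

**Existence of optima.** Mixing an approximate CCE with a small amount of a Nash equilibrium makes every deviation constraint strict. The mixture therefore remains an approximate CCE for nearby bonuses. Hence $\mathcal R$ is lower semicontinuous, and an optimal contract exists whenever the target is feasible.

## C Commitment Proofs

Write $Z_i=\varepsilon+cQ_i$. We use three standard consequences of the volume bounds. First, $n\asymp(\operatorname{diam}G)^d$. Second, the bounds extend, with other constants, to any fixed multiple of the diameter. Third, for $1\le r'\lesssim r$, a ball of radius $r$ contains $O((r/r')^d)$ points at pairwise distances above $r'$.

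### C.1 Lower bounds

Fix at most $s-1$ cuts and a feasible contract. Each service still belongs to at most $\Delta$ checks, and there are at most $s$ roots. Let
$$\Gamma=\{\text{services }i:Q_i\le2\delta\}.$$
By (3) and Markov's inequality, at least $m/2$ checks lie inside $\Gamma\cup\{o\}$. Hence $|\Gamma|\ge n/(2\Delta)$. We prove the lower bound on $B_s$ for the partial sum $B_\Gamma=\sum_{i\in\Gamma}b_i$.

For $i\in\Gamma$, let $j$ be its lowest neighbor. Equality in (2) gives $Q_i-Q_j\ge mZ_i/(\Delta b_i)$. Consequently
$$b_i\ge\frac{mc}\Delta,\qquad\ln\frac{Z_i}{Z_j}\ge\frac{Z_i-Z_j}{Z_i}\ge\frac{mc}{\Delta b_i}.$$
Following lowest neighbors gives a path through $\Gamma$ to $o$. Along this path,
$$\sum\frac1{b_i}\le\frac\Delta{mc}\ln\Big(1+\frac{2c\delta}\varepsilon\Big)\le T:=\frac{2\Delta}{m\kappa}.$$
In particular $b_i\ge1/T$ on $\Gamma$, so $B_\Gamma\gtrsim n^2(c+\kappa)$. This settles $B_s$ for $d>2$. It settles both lower bounds when $n/s$ is bounded.

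Otherwise choose an integer $L\ge4$ with $L\asymp(n/s)^{1/d}$ and $s\Delta L^d\le|\Gamma|/2$. At least $|\Gamma|/2$ members of $\Gamma$ are farther than $L$ in $G$ from every root. Call them *remote*. Their paths contain more than $L$ services. A common bonus must therefore be at least $L/T$, which completes the bound on $B_s^{\rm com}$.

*Dimension below two.* Apply Cauchy–Schwarz to the first $L$ services on the path of a remote $x$. It gives $\sum_{i\in\Gamma\cap V_L(x)}b_i\ge L^2/T$. Summing over remote $x$ counts each service $O(L^d)$ times. Thus $B_\Gamma\gtrsim nL^{2-d}/T$.

*Dimension two.* Put $J=\lfloor\log_2L\rfloor$. For $0\le j<J$, let block $j$ of a remote path consist of positions $2^j,\dots,2^{j+1}-1$. At least $J/2$ blocks have $\sum1/b_i\le2T/J$. In each such block, at least $2^{j-1}$ services have bonus at least $t_j=2^jJ/(4T)$. A service lies in block $j$ for only $O(4^j)$ starting points. Therefore
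$$2B_\Gamma\ge\sum_jt_j\,|\{i\in\Gamma:b_i\ge t_j\}|\gtrsim\frac{nJ^2}T.$$

In every dimension we have obtained
$$B_\Gamma\gtrsim n^2[c+\kappa\Phi(n/s)]. \tag{9}$$

### C.2 Constructions

If $b_i\ge m(c+g_i)$ with $g_i>0$, then (2) gives $Z_i\le(1+c/g_i)Z_j$ for every check $\{i,j\}$. Suppose this bonus condition holds at the start of each step of a walk from $x$ to $y$. Define the *duration* of the walk as the sum of $1/g_i$ over these steps. Then
$$Z_x\le Z_y\exp(c\cdot\text{duration}). \tag{10}$$
In particular, a contract is feasible if every service has a walk to $o$ of duration at most $1/\kappa$.

**Lemma 8 (Routing a ball).** *Let $1\le r\le2\operatorname{diam}G$ and $T>0$, and let $y\in G^+$ be within distance $2r$ of $x$. There is $g\ge0$, supported on $V_{7r}(x)$, with $\sum_ig_i\lesssim r^d\Phi(r^d)/T$, such that every member of $V_r(x)$ has a walk to $y$ of duration at most $T$.*

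*Proof.* Put $J=\lceil\log_2(3r)\rceil$, $N_0=V_r(x)$ and $N_J=\{y\}$. For $0<j<J$, let $N_j$ be a maximal subset of $V_r(x)$ with pairwise distances above $2^j$. Choose $T_0,\dots,T_{J-1}$ proportional to $2^{j(1-d/2)}$ and summing to $T$.

Join each point of $N_j$ to $N_{j+1}$ by a shortest path, which has at most $2^{j+1}$ edges. Add $2^{j+1}/T_j$ to $g$ at the start of each step. Concatenating these paths gives duration at most $T$, and
$$\sum_ig_i\lesssim\sum_{j<J}\frac{(r/2^j)^d4^j}{T_j}=\frac{r^d}T\Big(\sum_{j<J}2^{j(1-d/2)}\Big)^2\asymp\frac{r^d\Phi(r^d)}T.\qquad∎$$

Take $r=\min\{\operatorname{diam}G,\ 2(\Delta n/s)^{1/d}\}\asymp(n/s)^{1/d}$. A maximal set of centers at pairwise distances above $r$ has at most $s$ members. Breadth-first search from the centers partitions $G$ into trees of depth at most $r$, which we call cells.

Choose a spanning tree of the cell adjacency graph, rooted at the cell containing the original root. For every other cell, cut one edge to its parent cell and keep the endpoint in the child. Every cell now contains a root. Thus every service has an *exit*: a path to $o$ through its own cell, with at most $2r+1$ edges. By (10), the common bonus $m[c+(2r+1)\kappa]$ is feasible.

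For individualized bonuses, apply Lemma 8 at every center, with that center as target and $T=1/(2\kappa)$. Sum the resulting vectors $g$. Also add $2(2r+1)\kappa$ along the exits of all centers and all endpoints of cut edges.

Each service follows its walk until it first meets a center or an endpoint of a cut edge, and then takes that vertex's exit. This uses only existing checks and has duration at most $1/\kappa$. Since $r^2\lesssim r^d\Phi(r^d)$,
$$\sum_ig_i\lesssim s\kappa\big(r^d\Phi(r^d)+r^2\big)\lesssim\kappa n\Phi(n/s).$$
The contract $b_i=m(c+g_i)$ completes the proof of Theorem 3. ∎

## D Stability of Optimal Contracts

Assume (4), with $\delta_0$ small enough that $\delta\le\min\{1/4,\varepsilon/c\}$. Let $b$ be optimal on the uncut network, and put $B=\sum_ib_i$. Theorem 3 and (9) give
$$B_\Gamma\asymp B\asymp n^2(\varepsilon/\delta)\Phi(n).$$

### D.1 The exchange rate between risk and commitment

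**Lemma 9.** *We have $\mathcal R(b)=\delta$. For every $b'\ge b$,*
$$\mathcal R(b)-\mathcal R(b')\lesssim\frac\delta B\sum_i(b'_i-b_i).$$

*Proof.* Let $Q'$ be the landscape of $b'$, and put $\lambda=\delta/\mathcal R(b')\ge1$. Define
$$b''_i=b'_i\,\frac{\varepsilon/\lambda+cQ'_i}{\varepsilon+cQ'_i}.$$
The vector $\min\{1,\lambda Q'\}$ satisfies equality in (2) for $b''$ wherever it is below one. Comparison and (3) show that $b''$ is feasible.

We have $b''\le b'$ everywhere. On $\Gamma$ we have $cQ'_i\le2\varepsilon$, so $b'_i-b''_i\ge(1-1/\lambda)b_i/3$. Optimality of $b$ now gives
$$\sum_i(b'_i-b_i)\ge\sum_i(b'_i-b''_i)\ge\Big(1-\frac{\mathcal R(b')}\delta\Big)\frac{B_\Gamma}3.$$
Taking $b'=b$ proves the first assertion, and the second follows. ∎

### D.2 Every service is reliable

**Lemma 10.** *If $\delta_0$ is small enough, every service has $Q_x\le\min\{1/2,\varepsilon/c\}$.*

*Proof.* Fix $x$, and let $q_r$ be the minimum of $Q$ within distance $r$ of $x$ in $G^+$. Take an integer $0\le r\le\operatorname{diam}G$ and suppose that $q_{2r+2}\le\varepsilon/c$.

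Apply Lemma 8 to $V_{r+1}(x)$, with $T=\delta/\varepsilon$ and a target attaining $q_{2r+2}$. Add $m(c+g_i)$ to the bonus of each service in $V_{7(r+1)}(x)$. The extra commitment is $O(B(r+1)^d/n)$. By (10) and $e^{c\delta/\varepsilon}\le1+2c\delta/\varepsilon$, the new landscape is at most $q_{2r+2}+4\delta$ on $V_{r+1}(x)$.

There are $\gtrsim(r+1)^d$ checks meeting $V_r(x)$. For each, the maximum in (3) was at least $q_r$ and is now at most $q_{2r+2}+4\delta$. No term of (3) increases. Lemma 9 therefore yields
$$q_r\le q_{2r+2}+O(\delta).$$

We have $q_r=0$ for $r>\operatorname{diam}G$. Apply the inequality backwards along the sequence $0,2,6,14,\dots$, which takes $O(\log n)$ steps. For small $\delta_0$, condition (4) keeps every successive bound below $\min\{1/2,\varepsilon/c\}$. The induction therefore reaches $q_0=Q_x$. ∎

### D.3 Proof of Proposition 6

By Lemma 10, Equations (6) and (7) hold at every service. Put $z_i=Z_i/\varepsilon\in[1,2]$, with $z_o=1$.

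**The square-root rule.** Hold the order $\prec$ fixed. For $\tilde b$ near $b$, let $\tilde Q$ solve the triangular system (6) with bonuses $\tilde b$. The derivation of (8) uses only $D_i>c/\tilde b_i$. Thus $\mathcal R(\tilde b)\le\sum_iD_i\tilde Q_i$, with equality at $b$.

It follows that $b$ locally minimizes commitment under the smooth constraint $\sum_iD_i\tilde Q_i\le\delta$. By (6) and (7), the derivative of the left side with respect to $b_i$ is $-\Lambda_iZ_i/b_i^2$. The Lagrange condition gives a number $b_*>0$ with
$$b_i^2=b_*^2\Lambda_iz_i\qquad\text{for all }i.$$
By (8), $\delta=\varepsilon\sum_i\Lambda_i/b_i\asymp\varepsilon B/b_*^2$. Hence
$$b_*^2\asymp\varepsilon B/\delta\asymp(n\varepsilon/\delta)^2\Phi(n). \tag{11}$$

Set $v_i=b_i/b_*\ge1$ and $h_i=b_*Q_i/(m\varepsilon)$. Writing $j\sim i$ for adjacency in $G^+$, Equation (2) becomes
$$\sum_{j\sim i}(h_i-h_j)_+=z_i/v_i. \tag{12}$$

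**The chain.** From $i$, move to a neighbor $j\prec i$ with probability $z_j/\sigma_i$, where
$$\sigma_i=\sum_{j\sim i,\ j\prec i}z_j=m(D_i-c/b_i)z_i.$$
The second equality is a rearrangement of (6). Each transition has probability at least $1/(2\Delta)$, so (12) gives (D1).

Set $\mu_i=mD_iz_i\in[1,2\Delta]$. Multiplying (7) by $mz_i$ gives
$$\Lambda_i\sigma_i=\mu_i+\sum_{k\sim i,\ k\succ i}(\Lambda_k\sigma_k)\frac{z_i}{\sigma_k}.$$
This is the recursion for the mass passing through $i$. Therefore $F_i=\Lambda_i\sigma_i=v_i^2\sigma_i/z_i\in[v_i^2/2,\Delta v_i^2]$, which is (D2).

**Added routes.** Given the data in (D3), let $b'=b+b_*\omega\mathbf 1_U$. Let $Q'$ be its landscape, and put $h'=b_*Q'/(m\varepsilon)$ and $f=Q-Q'\ge0$.

The vector $Q'$ also satisfies (2) for $b$. Comparing with (6) gives
$$\sigma_if_i/z_i\ge\sum_{j\sim i,\ j\prec i}f_j.$$
Thus $f/z$ is a nonnegative supermartingale along the chain. Stop it on reaching $S$. Since $\mu_i/z_i\le\deg(i)$,
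$$\sum_i\deg(i)f_i\ge\sum_i\mu_if_i/z_i\ge\tfrac12M(S)\min_Sf.$$

Next, rewrite (3) as
$$2m\mathcal R(b)=\sum_i\deg(i)Q_i+\sum_i\sum_{j\sim i}(Q_i-Q_j)_+.$$
The inner sum equals $mZ_i/b_i$, and the corresponding sum for $Q'$ is no larger. Consequently
$$\mathcal R(b)-\mathcal R(b')\ge\frac{M(S)\min_Sf}{4m}=\frac{\varepsilon}{4b_*}M(S)\min_S(h-h').$$
Lemma 9 and (11) now give $M(S)\min_S(h-h')\lesssim\omega|U|$.

Finally, (2) for $b'$ gives $h'_i-h'_j\le2/\omega$ whenever $i\in U$ and $j\sim i$. Hence $h'\le h_y+2\ell/\omega$ on $S$, which proves (D3). ∎

## E Counting in Stable Drainages

In this appendix constants may also depend on $K$. Put
$$K_1=K^2+2,\qquad H=KK_1,\qquad\eta=1/(2H).$$
Let $\tau_t$ be the first time the chain is at a vertex of speed at least $t$. By (D1), every service $i$ has a neighbor that is lower by at least $1/(Kv_i)$. We call repeated moves to such a neighbor *steep descent*.

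### E.1 Three estimates

**Lemma 11 (Slope).** *For all vertices $x,y$, we have $h_x-h_y\le K_1\operatorname{dist}(x,y)/v_x$.*

*Proof.* The claim is trivial for $x=o$. Otherwise apply (D3) to $S=\{x\}$, a shortest path to $y$, and $\omega=v_x$. Then use $F_x\ge v_x^2/K$. ∎

**Lemma 12 (Returns to low speed).** *Start the chain at speed at least $s$, and let $\tau$ be a stopping time no later than absorption. Let $N(u)$ be the expected number of times $k<\tau$ with $v(X_k)<u$. For $0<2t\le s$,*
$$N(t)\le2H(2t/s)^{1+\eta}\,\mathbb E\tau.$$

*Proof.* Fix $u\le s$, and call a time $k<\tau$ slow if $v(X_k)<u$. A maximal run of $\ell$ slow times is immediately preceded by a vertex of speed at least $u$. By Lemma 11, the steps taken during this run lower $h$ by at most $K_1(\ell+1)/u\le2K_1\ell/u$. Summing over runs and using (D1) gives
$$\mathbb E\sum_{k\text{ slow}}\frac1{v(X_k)}\le\frac{2HN(u)}u.$$

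Define
$$I(u)=\mathbb E\sum_{k<\tau}\Big(\frac1{v(X_k)}-\frac1u\Big)_+.$$
This function is continuous, and $I'(u)=N(u)/u^2$ except at finitely many points. The previous bound gives $I(u)\le2HN(u)/u=uI'(u)/\eta$. Thus $u^{-\eta}I(u)$ is nondecreasing on $(0,s]$, and
$$\frac{N(t)}{2t}\le I(2t)\le(2t/s)^\eta I(s)\le(2t/s)^\eta\,\frac{2H\,\mathbb E\tau}s.\qquad∎$$

Define the worst normalized distance to a fast vertex:
$$Y=\sup_{x,\ t\ge1}\frac{\operatorname{dist}(x,\{v\ge t\})}{t^{2/d}}.$$
It is positive, and it is finite because $v_o=\infty$.

**Lemma 13 (Reaching high speed).** *From any start and for any $t>0$, we have $\mathbb E\tau_t\lesssim Yt^{2/d}$.*

*Proof.* Suppose $v_x\ge u\ge1/2$, and put $s=4Hu$ and $\tau=\tau_{2u}$. Choose $y$ with $v_y\ge s$ at distance $\rho\le Ys^{2/d}$ from $x$. Use (D1) before time $\tau$, and apply Lemma 11 at both $x$ and $y$:
$$\frac{\mathbb E\tau}{2Ku}\le\mathbb E[h_x-h(X_\tau)]\le\frac{K_1\rho}u+\frac{K_1(\rho+\mathbb E\tau)}s.$$
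Since $K_1/s=1/(4Ku)$, this gives $\mathbb E\tau\le8H\rho\lesssim Yu^{2/d}$.

For $t\le1$ we have $\tau_t=0$. For $t>1$, use the strong Markov property and sum over $u=t/2,t/4,\dots$, ending with the first $u\le1$. ∎

### E.2 Proof of Theorem 7(a)

We must show that $Y\lesssim1$. Choose $x$ and $t\ge1$ such that
$$\rho:=\operatorname{dist}(x,\{v\ge t\})\ge Yt^{2/d}/2.$$
We may assume that $\rho$ exceeds a large constant, since otherwise $Y\lesssim1$ already. Put $k=\lfloor\rho/8\rfloor$. Every vertex within distance $4k$ of $x$ is a service of speed below $t$.

**Step 1: the region carries a large flow at speeds comparable to $t$.** By Lemma 13 and the choice of $\rho$, there is a constant $\theta_1\in(0,1)$ such that $\mathbb E\tau_{\theta_1t}\le k/2$ from every start. This constant does not depend on $Y$. A chain started in $V_k(x)$ therefore reaches speed $\theta_1t$ within $k$ steps with probability at least $1/2$.

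Apply Lemma 12 to the following $k$ steps, during which the chain cannot be absorbed. For a small constant $\theta\in(0,\theta_1/2)$, at least $k/2$ of these steps in expectation start at speed at least $\theta t$. Put
$$W=\{i\in V_{3k}(x):v_i\ge\theta t\}.$$
Using (D2), we obtain
$$Kt^2|W|\ge\sum_{i\in W}F_i\ge\frac k4|V_k(x)|\gtrsim k^{d+1}. \tag{13}$$
It remains to prove that $|W|\lesssim k$.

**Step 2: a shared route limits the mass that can be collected.** Put $\xi=\theta^2/(128K^4)$, so that $\xi\le\theta/(4H)$. Fix $y\in W$, and let $W_y=W\cap V_{\xi k}(y)$. Steep descent for $k$ steps from $y$ ends at a vertex $y'$ with $h_y-h_{y'}\ge k/(Kt)$.

For a nonempty $S\subseteq W_y$, join every member to $y$ by a shortest path and continue along this descent. These walks have at most $2k$ edges, and $|U|\le k(1+\xi|S|)$. Lemma 11 gives $\min_Sh\ge h_y-K_1\xi k/(\theta t)$. With $\omega=16Kt$, we therefore have
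$$\min_Sh-h_{y'}-\frac{4k}\omega\ge\frac k{Kt}-\frac k{4Kt}-\frac k{4Kt}=\frac k{2Kt}.$$
Condition (D3) yields
$$M(S)\le32K^3t^2(1+\xi|S|). \tag{14}$$
This also holds when $S$ is empty.

**Step 3: a random set collects a large mass.** Start the chain at $i\in W_y$. Every step taken from $W_y$ ends within distance $2\xi k+1\le3k$ of $i$. Since $h$ never increases, Lemma 11 bounds the total drop over these steps by $3K_1k/(\theta t)$. Each has expected drop at least $1/(Kt)$. The expected number of visits to $W_y$ is therefore at most $\ell_0=3Hk/\theta$.

Include each member of $W_y$ in $S$ independently with probability $\pi=1/(2\ell_0)$. A trajectory visiting $\nu$ members of $W_y$ meets $S$ with probability at least $\pi\nu-\pi^2\binom\nu2$. Summed over starting masses, the expectation of $\nu$ is $\sum_{i\in W_y}F_i$. By the Markov property, that of $\binom\nu2$ is at most $\ell_0\sum_{i\in W_y}F_i$. Hence
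$$\mathbb EM(S)\ge\frac\pi2\sum_{i\in W_y}F_i\ge\frac{\pi|W_y|\theta^2t^2}{2K}.$$

Compare this with the expectation of (14). We have $\mathbb E|S|=\pi|W_y|$ and $32K^3\xi=\theta^2/(4K)$. It follows that
$$\frac{\pi|W_y|\theta^2}{4K}\le32K^3,$$
and so $|W_y|\lesssim k$.

Since $\rho$ is large, we may assume $\xi k\ge2$. A maximal $\xi k$-separated subset of $W$ has $O(\xi^{-d})=O(1)$ members, and their sets $W_y$ cover $W$. Thus $|W|\lesssim k$. Equation (13) now gives $k^d\lesssim t^2$, and therefore $Y\lesssim1$. ∎

### E.3 Proof of Theorem 7(b)

**Upper bound.** Fix $t\ge1$, start the chain anywhere, and count its visits to speeds below $t$. By Lemma 13 and part (a), there are $O(t^{2/d})$ such visits in expectation before $\tau_{2t}$.

For $s=2^jt$ with $j\ge1$, apply Lemma 12 between $\tau_s$ and $\tau_{2s}$. The expected number of such visits in this interval is
$$O\big(2^{-j(1+\eta)}(2^jt)^{2/d}\big)=O\big(2^{-j\eta}t^{2/d}\big),$$
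where we use $d\ge2$. These intervals cover the rest of the trajectory. Summing over $j$ and over starting masses gives
$$\sum_{i:\,v_i<t}F_i\lesssim nt^{2/d}.$$
Apply this at $2t$ and use (D2). The number of services with $t\le v_i<2t$ is then $O(nt^{2/d-2})$. Summing over the bands starting at $t,2t,4t,\dots$ proves the upper bound.

**Lower bound.** By part (a), choose an integer $r\asymp t^{2/d}$ such that every service is within distance $r$ of a vertex of speed at least $2Ht$. If $t$ is at most a small constant times $\sqrt n$, at least $n/2$ services are farther than $2r$ from $o$.

For each such service $x$, choose $y\in V_r(x)$ with $v_y\ge2Ht$, and take $r$ steps of steep descent from $y$. The steps start at $r$ distinct services in $V_{2r}(x)$. By Lemma 11, these services satisfy
$$\sum\frac1{v_i}\le\frac{KK_1r}{2Ht}=\frac r{2t}.$$
At least $r/2$ of them therefore have speed at least $t$. Each service is counted for at most $\Delta(2r)^d$ choices of $x$. The number of services with $v_i\ge t$ is thus at least
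$$\frac{(n/2)(r/2)}{\Delta(2r)^d}\gtrsim nt^{2/d-2}.\qquad∎$$
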